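# The Query Cost of Near-Optimal Kronecker Product Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum of $r$ Kronecker products that is closest in the Frobenius norm to an $m_1m_2$-by-$n_1n_2$ matrix $A$ is given by the singular value decomposition of a rearrangement of $A$. That solution uses every entry. We show that for arbitrary $A$, the minimum squared error can be matched to within a factor $1+\epsilon$, with probability at least $4/5$, from $O((m_1+n_1+m_2+n_2)\sqrt{r/\epsilon})$ products of $A$ and $A^T$ with vectors. The vectors are chosen in advance and the method runs in polynomial time. For square factors the count is optimal up to a constant whenever it is below the order of $A$, even if $A$ is positive semidefinite and the vectors are chosen adaptively. If $A$ is positive semidefinite, the factors are square, and $r=1$, then it is also enough to read $O((n_1^2+n_2^2)/\epsilon+\epsilon^{-4})$ entries. The first term is necessary whenever it is below the number of entries of $A$.

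## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, where $m=m_1m_2$ and $n=n_1n_2$. A matrix has *Kronecker rank* at most $r$ if it can be written as

$$X=\sum_{i=1}^r B_i\otimes C_i,\qquad B_i\in\mathbb R^{m_1\times n_1},\quad C_i\in\mathbb R^{m_2\times n_2}.$$

Denote by $\tau$ the least value of $\|A-X\|_F$ over these matrices. Given $0<\epsilon\le1$, we ask how much of $A$ must be examined to find such an $X$ with

$$\|A-X\|_F^2\le(1+\epsilon)\,\tau^2. \tag{1}$$

Van Loan and Pitsianis (1993, Theorem 2.1 and Corollary 2.2) solved the exact problem. Their rearrangement operator $\mathcal R$ permutes the entries of a matrix so that $\mathcal R(B\otimes C)=vec(B)vec(C)^T$. The best Kronecker product therefore comes from the dominant singular triplet of $\mathcal R(A)$, and the best sum of $r$ comes from the first $r$ triplets. For dense $A$, one step of either of their iterations costs $4mn$ flops.

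Their motivating application is preconditioning, where $A$ is often known only through a routine that applies it to a vector. A product with $\mathcal R(A)$ is not a product with $A$, and assembling $\mathcal R(A)$ takes $n$ calls to the routine. We show that far fewer are needed. Put

$$w=m_1+n_1+m_2+n_2 .$$

- For every $A$, $r$, and $\epsilon$, we obtain (1) with probability at least $4/5$ from $O(w\sqrt{r/\epsilon})$ non-adaptive products with $A$ and $A^T$. The remaining work is $(m+n)w\cdot\mathrm{poly}(r/\epsilon)$ flops (Theorem 5.1).
- If the factors are square, $A$ is symmetric positive semidefinite, and $r=1$, we obtain (1) with the same probability from $O((n_1^2+n_2^2)/\epsilon+\epsilon^{-4})$ entries (Theorem 6.2).
- For square factors, every method needs on the order of $\min\{n,w\sqrt{r/\epsilon}\}$ products and, for $r=1$, on the order of $\min\{n^2,(n_1^2+n_2^2)/\epsilon\}$ entries. This holds for adaptive methods and semidefinite input (Theorem 7.1).

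Thus, for square factors, the number of products that the problem requires is

$$\Theta\left(\min\left\{n,\ (n_1+n_2)\sqrt{r/\epsilon}\right\}\right)$$

for all $n_1$, $n_2$, $r$, and $\epsilon$. There are no logarithms and no dependence on singular value gaps. Letting $\epsilon\to0$ shows that the exact minimizer costs $\Omega(n)$ products, so some tolerance is unavoidable.

As an illustration, take all four factor dimensions to be $\sqrt n$ and fix $r$ and $\epsilon$. Then $O(\sqrt n)$ products and $O(n^{3/2})$ further flops suffice. The latter is the cost of one solve with $B\otimes C$. If $r=1$ and $A$ is semidefinite with accessible entries, then the entire computation takes $O(n)$ flops, although $A$ has $n^2$ entries. Our constants are large, and we make no claim about practical performance.

The paper proceeds as follows. In §2 we show how products with $A$ yield sketches of $\mathcal R(A)$, and §3 supplies two perturbation results. A constant-factor solution is constructed in §4 by a process that halves the rank still to be found at each stage. It is refined in §5. Structured matrices are the subject of §6, and the lower bounds are proved in §7.

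Several earlier results bear on ours. The closest is due to Amsel et al. (2025), who approximate from any finite family $\mathcal F$ to within a factor $3+\epsilon$ using $\tilde O(\sqrt{\log|\mathcal F|}/\epsilon^2)$ adaptive products. A 2026 update to their paper reports the factor $1+\epsilon$. Applied to a net of the matrices of Kronecker rank $r$, their theorem gives $w\sqrt r/\epsilon^2$ products up to logarithms. It also leaves an additive error proportional to $\|A\|_F$ and searches a set of exponential size. For this family, Theorem 5.1 removes the logarithms, the additive error, the adaptivity, and the search, and it has the optimal dependence on $\epsilon$.

Diao et al. (2019) and Ahmadi-Asl et al. (2024) apply randomized low-rank approximation to an explicitly available rearrangement. Pazner and Persson (2018) exploit the structure of a particular discretization, and Meyer and Avron (2023) recover matrices that are exactly Kronecker products. The spectral norm problem is studied by Dressler, Uschmajew, and Chandrasekaran (2022). Musco and Woodruff (2017) and Bakshi, Chepurko, and Woodruff (2020) compute ordinary low-rank approximations of semidefinite matrices from few entries. Their theorems do not apply to $\mathcal R(A)$, which need not be semidefinite or even square. Borrowed techniques are credited where they are used.

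## 2 Sketching the Rearranged Matrix

Write $R=\mathcal R(A)\in\mathbb R^{p\times q}$, where $p=m_1n_1$ and $q=m_2n_2$. For any matrix $M$, let $[M]_r$ be its SVD truncated to $r$ terms and set $\tau_r(M)=\|M-[M]_r\|_F$. Then $\tau=\tau_r(R)$. In the upper bounds we may assume that $r\le\min\{p,q\}$. We write $\langle X,Y\rangle=tr(X^TY)$, and a *Gaussian* matrix has independent $N(0,1)$ entries. Arithmetic is exact, and the SVD of a small dense matrix is charged its usual cubic cost.

Three estimates are taken from Halko, Martinsson, and Tropp (2011, Theorem 10.6 and Propositions 10.1 and 10.2). First, suppose $Y$ is fixed, $\ell\ge2$, $\Psi$ is Gaussian with $2\ell$ rows, and $V$ is an orthonormal basis for the row space of $\Psi Y$. We abbreviate this construction by $V=\mathrm{row}(Y,\ell)$. Then

$$\mathbb E\|Y(I-VV^T)\|_2\le3\sigma_{\ell+1}(Y)+4\tau_\ell(Y)/\sqrt\ell .$$

(The left side vanishes if $Y$ has rank at most $2\ell$.) In particular, if $Y=Y_0+Y_1$ with $\mathrm{rank}(Y_0)\le s$, and $\ell=s+j$ with $j\ge1$, then

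$$\mathbb E\|Y(I-VV^T)\|_2\le7\|Y_1\|_F/\sqrt j. \tag{2}$$

Second, for fixed $X,Y$ and Gaussian $G$,

$$\mathbb E\|XGY\|_2\le\|X\|_2\|Y\|_F+\|X\|_F\|Y\|_2. \tag{3}$$

Third, if $G$ is a $4t$-by-$2t$ Gaussian matrix and $t\ge2$, then

$$\mathbb E\|G^+\|_2\le 3/\sqrt t,\qquad \mathbb E\|G^+\|_F\le1.2. \tag{4}$$

Now let $G\in\mathbb R^{n_1\times k}$ and $H\in\mathbb R^{m_1\times k}$ have independent $N(0,1/k)$ entries. A *left sketch of width $k$* is the linear map $S$ on $\mathbb R^p$ given by

$$S\,vec(Z)=\begin{bmatrix}vec(ZG)\\ vec(H^TZ)\\ vec(H^TZG)\end{bmatrix},\qquad Z\in\mathbb R^{m_1\times n_1}.$$

The columns of $R$ are the $vec$'s of the matrices $(I\otimes e_i)^TA(I\otimes e_j)$. Hence $SR$ is determined by $A(G\otimes I)$ and $A^T(H\otimes I)$, and it costs $k(m_2+n_2)$ products. A *right sketch* $S'$ on $\mathbb R^q$ is defined in the same way, and $S'R^T$ costs $k(m_1+n_1)$ products. If $X$ is known, then the sketches of $R-X$ follow from those of $R$.

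With $J=\mathrm{diag}(I,I,-I)$ partitioned conformably, define

$$\Omega=I-S^TJS=(I-GG^T)\otimes(I-HH^T),$$

and define $\Omega'$ from $S'$ likewise. The next lemma says that inner products can be estimated from a sketch with variance $O(1/k^2)$. Chen, Halikias, Musco, and Persson (2026) obtained this rate for non-adaptive estimation of the Frobenius norm. We need a bilinear statement and include its proof, but claim no novelty for it.

**Lemma 2.1** *If $X$ and $Y$ are fixed and have $p$ rows, then*

$$\mathbb E\|SX\|_F^2=3\|X\|_F^2,\qquad \mathbb E\|X^T\Omega Y\|_F^2\le\frac4{k^2}\|X\|_F^2\|Y\|_F^2 .$$

**Proof.** By summing over columns we may take $X=vec(B)$ and $Y=vec(Z)$. Each block of $S$ preserves squared length in expectation, which gives the first claim. Let $\Xi_G=I-GG^T$ and $\Xi_H=I-HH^T$. For fixed $M$,

$$\mathbb E\langle\Xi_G,M\rangle^2=\frac2k\left\|\frac{M+M^T}2\right\|_F^2\le\frac2k\|M\|_F^2 .$$

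Since $X^T\Omega Y=\langle\Xi_G,B^T\Xi_HZ\rangle$, its second moment is at most $(2/k)\,\mathbb E\|B^T\Xi_HZ\|_F^2$. The $(i,j)$ entry of $B^T\Xi_HZ$ is $\langle\Xi_H,B(:,i)Z(:,j)^T\rangle$. Apply the same inequality to each entry and add. $\square$

A sketch can therefore be used to locate a row space.

**Lemma 2.2** *Fix $M=M_0+E\in\mathbb R^{p\times q}$ with $\mathrm{rank}(M_0)\le s$, and fix $U\in\mathbb R^{p\times r}$ with orthonormal columns. If $S$ has width $k\ge2$ and $V=\mathrm{row}(SM,s+k^2)$, then*

$$\mathbb E\|(U^TM-U^T\Omega M_0)(I-VV^T)\|_F\le\frac{23\sqrt r}{k}\|E\|_F .$$

**Proof.** We have $U^TM-U^T\Omega M_0=(SU)^TJ(SM)+U^T\Omega E$. By (2), the Cauchy-Schwarz inequality, and Lemma 2.1, the first term contributes at most

$$\frac7k\,\mathbb E\big(\|SU\|_F\|SE\|_F\big)\le\frac{21\sqrt r}k\|E\|_F .$$

The second contributes at most $2\sqrt r\|E\|_F/k$. $\square$

We also need to estimate small compressions of a rearranged matrix in the 2-norm. For this we combine a generalized Nyström approximation (Clarkson and Woodruff (2009), Nakatsukasa (2020)) with an unbiased correction, in the manner of the non-adaptive Hutch++ estimator of Meyer, Musco, Musco, and Woodruff (2021).

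Given $F\in\mathbb R^{m\times n}$ and $t\ge2$, take independent Gaussian matrices $G_1\in\mathbb R^{n\times2t}$, $G_2\in\mathbb R^{4t\times m}$, and $G_3\in\mathbb R^{n\times t}$. Let $Q$ be an orthonormal basis for the range of $FG_1$ and put

$$F_1=Q(G_2Q)^+G_2F,\qquad \hat F=F_1+\frac1t(F-F_1)G_3G_3^T. \tag{5}$$

This uses $7t$ non-adaptive products with $F$ and $F^T$.

**Lemma 2.3** *If $U$ and $V$ are fixed and each has at most $j\le t$ orthonormal columns, then*

$$\mathbb E\|U^T\mathcal R(\hat F-F)V\|_2\le c_0\frac{\sqrt j}{t}\|F\|_F,\qquad c_0=722.$$

**Proof.** If $\mathrm{rank}(F)\le2t$, then $\hat F=F_1=F$ almost surely. Otherwise $Q$ has $2t$ columns. With $F_\perp=(I-QQ^T)F$ we have

$$F-F_1=F_\perp-Q(G_2Q)^+G_2F_\perp .$$

Given $G_1$, the matrices $G_2Q$ and $G_2F_\perp$ are independent. It follows from (2)–(4) that $\beta=\|F-F_1\|_2$ satisfies

$$\mathbb E\beta\le(7+3+1.2\cdot7)\|F\|_F/\sqrt t\le19\|F\|_F/\sqrt t .$$

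Condition on $F_1$ and assume $\beta>0$. For unit vectors $x,y$, the matrix $Y=\mathcal R^{-1}(Uxy^TV^T)$ has unit Frobenius norm, and

$$\xi_{xy}=x^TU^T\mathcal R(\hat F-F)Vy=\langle G_3G_3^T/t-I,\ (F-F_1)^TY\rangle .$$

Diagonalizing the symmetric part of $(F-F_1)^TY$ gives $\xi_{xy}=t^{-1}\sum_i\sum_{l=1}^t\lambda_i(g_{il}^2-1)$, where the $g_{il}$ are independent standard normals and $\sum\lambda_i^2\le\beta^2$. Since $\mathbb E\exp(z(g^2-1))\le\exp(2z^2)$ for $|z|\le1/4$,

$$\mathbb E\exp(\theta\xi_{xy})\le\exp(2\theta^2\beta^2/t),\qquad 0<\theta\le t/(4\beta).$$

Let $x$ and $y$ range over $1/4$-nets of their unit spheres, each with at most $9^j$ points. The 2-norm in question is at most $2\max\xi_{xy}$. Taking $\theta=\sqrt{jt}/(4\beta)$ in Jensen's inequality gives

$$\mathbb E\max\xi_{xy}\le\frac{j\log81+2\theta^2\beta^2/t}{\theta}\le19\beta\sqrt{j/t}.$$

Averaging over $F_1$ completes the proof. $\square$

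## 3 The Rank-r Approximation

Suppose $U$ and $V$ have orthonormal columns and $M=U^TRV$. Then $\tau_r(M)\le\tau$, and for every $Y$,

$$\|R-UYV^T\|_F^2=\|R-UMV^T\|_F^2+\|M-Y\|_F^2. \tag{6}$$

We incur two errors, one from the choice of $U$ and $V$ and one from knowing $M$ inexactly. The first is of second order.

**Lemma 3.1** *If $a=\|[R]_r(I-VV^T)\|_F$ and $b=\|(I-UU^T)[R]_r\|_F$, then*

$$\|R-U[M]_rV^T\|_F^2\le\tau^2+(a+b)^2 .$$

**Proof.** Write $X=[R]_r=\sum_{i\le r}\sigma_iu_iv_i^T$, $E=R-X$, and $Y=UU^TXVV^T$. By (6) it suffices to bound

$$\|R-Y\|_F^2=\tau^2+\|X-Y\|_F^2-2\langle E,Y\rangle .$$

Here $\|X-Y\|_F^2\le a^2+b^2$. Put $u_i'=(I-UU^T)u_i$ and $v_i'=(I-VV^T)v_i$. Because $E^TX=0$, $EX^T=0$, and $\|E\|_2\le\sigma_i$ for $i\le r$, we have

$$|\langle E,Y\rangle|=\Big|\sum_{i\le r}\sigma_i\,u_i'^TEv_i'\Big|\le\sum_{i\le r}\sigma_i^2\|u_i'\|_2\|v_i'\|_2\le ab.\quad\square$$

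For the second error, we show that a perturbation of $M$ acts to first order only through the singular vectors whose singular values exceed $\sigma_r(M)/2$. This is what allows us to do without a gap. Singular values with an index beyond the size of $M$ are taken to be zero.

**Lemma 3.2** *Suppose $M$ has $j$ singular values greater than $\sigma_r(M)/2$, and let $P$ and $Q$ be the orthogonal projectors onto the corresponding left and right singular subspaces. For $Y$ of rank at most $r$, put $e=\|M-Y\|_F^2-\tau_r(M)^2$.*

*(a) If $\sigma_{r+1}(M)\le\sigma_r(M)/2$, then $\|Y-[M]_r\|_F^2\le2e$.*

*(b) If $Y=[M+\Delta]_r$ and $\|P\Delta Q\|_2\le\nu\sqrt j$ with $\nu\ge0$, then $e\le36r\nu\,\tau_r(M)+49r\|\Delta\|_2^2$.*

**Proof.** Let $X=[M]_r$ and $M_0=PMQ$. The function

$$f(N)=\|N-Y\|_F^2-\|N-X\|_F^2$$

is affine, and $f(M)=e$. The matrix $2M-M_0$ is obtained from $M$ by doubling the singular values that are at most $\sigma_r(M)/2$, so $X$ is a best rank-$r$ approximation of it. Thus $f(2M-M_0)\ge0$, that is,

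$$f(M_0)\le2e .$$

In case (a) we have $M_0=X$, and the claim follows.

In general, $X$ is a best rank-$r$ approximation of $M_0$, and

$$\|M_0-Y\|_F^2=\|M_0-PYQ\|_F^2+\|Y-PYQ\|_F^2 .$$

Therefore $\|Y-PYQ\|_F^2\le f(M_0)\le2e$. Set $Z=Y-X$ and $\mu=\min\{\tau_r(M),\sqrt{2r}\,\sigma_r(M)\}$. Since $Z$ has rank at most $2r$,

$$\|Z\|_F^2=e+2\langle M-X,Z\rangle\le e+2\mu\|Z\|_F ,$$

and so $\|Z\|_F\le2\mu+\sqrt e$.

In case (b) we have $f(M+\Delta)\le0$, which says that $e\le2\langle\Delta,Z\rangle$. Both terms in $Z=PZQ+(Y-PYQ)$ have rank at most $2r$. Hence

$$\begin{aligned}e&\le2\sqrt{2r}\left(\|P\Delta Q\|_2(2\mu+\sqrt e)+\|\Delta\|_2\sqrt{2e}\right)\\&\le4\sqrt{2r}\,\nu\mu\sqrt j+7\|\Delta\|_2\sqrt{re}.\end{aligned}$$

The last term is at most $e/2+49r\|\Delta\|_2^2/2$, so $e\le12\sqrt r\,\nu\mu\sqrt j+49r\|\Delta\|_2^2$. If $\sigma_r(M)=0$, then $\mu=0$. Otherwise $j\le r+4\tau_r(M)^2/\sigma_r(M)^2$. In both cases $j\mu^2\le9r\,\tau_r(M)^2$, which gives (b). $\square$

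## 4 The Halving Framework

The errors in §2 are proportional to the norm of the matrix being sketched, and $\|R\|_F$ may be arbitrarily large compared with $\tau$. Our first task is therefore to find $X_0$ with $\|R-X_0\|_F=O(\tau)$.

The usual approach requires the sketch to be accurate on the entire dominant subspace. To deduce this from Lemma 2.1 we would need a width of order $r$. A width of order $\sqrt r$ is accurate on most of the subspace, however, and we can postpone the remaining directions.

For a square matrix $W$, let $W^\circ$ be the result of deleting from its SVD all terms whose singular value exceeds $1/2$. Then

$$\|(I-W^\circ)^{-1}\|_2\le2,\qquad\mathrm{rank}(W-W^\circ)\le4\|W\|_F^2. \tag{7}$$

The following procedure takes $M\in\mathbb R^{p\times q}$, a rank $r\ge1$, and a tolerance $0<\eta\le1$.

**Framework 1.**

> $k=\lceil600\sqrt r/\eta^2\rceil$; $\ \ell=r+k^2$; $\ k'=\lceil32\ell/\sqrt{r\eta}\,\rceil$
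>
> Draw a left sketch $S$ of width $k$ and an independent right sketch $S'$ of width $k'$.
>
> $V\leftarrow\mathrm{row}(SM,\ell)$
>
> $T\leftarrow I-(S'V)^TJ(S'V)$
>
> $X\leftarrow(S'M^T)^TJ(S'V)(I-T^\circ)^{-1}V^T$

**Theorem 4.1** *With probability at least $1-\eta$, the output of Framework 1 satisfies*

$$\tau_{\lfloor r/2\rfloor}(M-X)\le(1+\eta)\,\tau_r(M).$$

**Proof.** Write $M=UY+E$, where $UY=[M]_r$, $U$ has $r$ orthonormal columns, and $U^TE=0$. Put

$$P=I-VV^T,\qquad W=U^T\Omega U,\qquad N=(I-W)YP .$$

From $(I-W^\circ)YP=N+(W-W^\circ)YP$ and (7) we get

$$MP=E_1+L_1,\qquad E_1=EP+U(I-W^\circ)^{-1}N,\qquad\mathrm{rank}(L_1)\le4\|W\|_F^2 .$$

Next, $T=V^T\Omega'V$ and $X=M(I-\Omega')VKV^T$, where $K=(I-T^\circ)^{-1}$. Since $M(I-\Omega')V=MV(I-T)-MP\Omega'V$,

$$M-X=MP(I+\Omega'VKV^T)+MV(T-T^\circ)KV^T .$$

Combining the two decompositions gives

$$M-X=E_1+E_1\Omega'VKV^T+L,\qquad\mathrm{rank}(L)\le4\|W\|_F^2+4\|T\|_F^2. \tag{8}$$

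The matrices $V$ and $E_1$ are independent of $S'$, and $V$ has at most $2\ell$ columns. Lemma 2.1, together with Lemma 2.2 for $M_0=UY$, shows that

$$\mathbb E\|W\|_F^2\le\frac{4r^2}{k^2},\qquad\mathbb E\|T\|_F^2\le\frac{16\ell^2}{k'^2},$$

$$\mathbb E\|N\|_F\le\frac{23\sqrt r}k\|E\|_F,\qquad\mathbb E_{S'}\|E_1\Omega'V\|_F\le\frac{2\sqrt{2\ell}}{k'}\|E_1\|_F .$$

By Markov's inequality, with probability at least $1-\eta$ none of these four quantities exceeds $4/\eta$ times its bound. On that event the choice of $k$ and $k'$ gives

$$4\|W\|_F^2\le\frac r4,\quad4\|T\|_F^2\le\frac r4,\quad2\|N\|_F\le\frac\eta3\|E\|_F,\quad2\|E_1\Omega'V\|_F\le\frac\eta3\|E_1\|_F .$$

By (7) and (8), $\mathrm{rank}(L)\le r/2$ and $\|M-X-L\|_F\le(1+\eta/3)^2\|E\|_F\le(1+\eta)\tau_r(M)$. $\square$

The widths in Framework 1 are $O(\sqrt r\,\eta^{-5})$. Because the rank falls geometrically, we can afford tolerances that are summable.

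**Corollary 4.2** *From $O(w\sqrt r)$ non-adaptive products we can compute $X_0$ of rank at most $r$ such that $\|R-X_0\|_F\le4\tau$ with probability at least $9/10$.*

**Proof.** Start with $M^{(0)}=R$. For $i=0{:}\lfloor\log_2r\rfloor$, apply Framework 1 to $M^{(i)}$ with fresh random matrices and with

$$r_i=\lfloor r/2^i\rfloor,\qquad\eta_i=\frac1{20(i+1)^2},$$

and subtract its output to obtain $M^{(i+1)}$. Each $M^{(i)}$ differs from $R$ by a known matrix, so all the products with $A$ can be formed at the outset. Their number is

$$O\Big(w\sqrt r\sum_{i\ge0}2^{-i/2}(i+1)^{10}\Big)=O(w\sqrt r).$$

Since $\sum\eta_i<0.09$, all stages succeed with probability at least $9/10$. The last stage has $r_i=1$ and leaves rank zero. Thus the sum $X$ of the outputs satisfies $\|R-X\|_F\le\exp(0.09)\tau\le1.1\tau$. For $X_0=[X]_r$,

$$\|R-X_0\|_F\le\|R-X\|_F+\|X-[R]_r\|_F\le2\|R-X\|_F+\tau\le4\tau.\quad\square$$

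## 5 The Refinement Framework

We now sketch the residual $R-X_0$. The organization into a range, a co-range, and a small core is familiar from one-pass low-rank approximation; see Tropp, Yurtsever, Udell, and Cevher (2019). Below, $k\ge2$ and $k^2\ge r$, and all random matrices are independent.

**Framework 2.**

> Compute $X_0$ by Corollary 4.2, and let $D$ stand for $R-X_0$.
>
> Draw left and right sketches $S$ and $S'$ of width $k$.
>
> $V\leftarrow$ an orthonormal basis for the range of $[\,X_0^T,\ \mathrm{row}(SD,k^2)\,]$
>
> $U\leftarrow$ an orthonormal basis for the range of $[\,X_0,\ \mathrm{row}(S'D^T,k^2)\,]$
>
> Compute $\hat F$ from (5) with $F=A-\mathcal R^{-1}(X_0)$ and $t=3k^2$.
>
> $\hat M\leftarrow U^T(X_0+\mathcal R(\hat F))V$
>
> Define the $B_i$ and $C_i$ by $\sum_{i=1}^r vec(B_i)vec(C_i)^T=U[\hat M]_rV^T$.

Here is our main result.

**Theorem 5.1** *Let $A\in\mathbb R^{m\times n}$ be arbitrary, with $m=m_1m_2$ and $n=n_1n_2$, and let $r\ge1$ and $0<\epsilon\le1$. From*

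$$O\left((m_1+n_1+m_2+n_2)\sqrt{r/\epsilon}\right)$$

*products of $A$ and $A^T$ with vectors that do not depend on $A$, we can compute $B_i\in\mathbb R^{m_1\times n_1}$ and $C_i\in\mathbb R^{m_2\times n_2}$ such that $X=\sum_{i=1}^rB_i\otimes C_i$ satisfies (1) with probability at least $4/5$. Apart from the products, $(m+n)w\cdot\mathrm{poly}(r/\epsilon)$ flops are used.*

**Proof.** Run Framework 2 and condition on an $X_0$ with $\|D\|_F\le4\tau$. Each of $U$ and $V$ has at most $r+2k^2\le t$ columns. Let $U_*$ hold the first $r$ left singular vectors of $R$. Since $X_0(I-VV^T)=0$, the quantity $a$ in Lemma 3.1 is

$$a=\|U_*^TR(I-VV^T)\|_F=\|U_*^TD(I-VV^T)\|_F .$$

Lemma 2.2 with $M_0=0$ gives $\mathbb Ea\le92\sqrt r\,\tau/k$, because enlarging the range of $V$ cannot increase this norm. The same bound holds for $b$. With probability at least $19/20$, then,

$$a+b\le3680\sqrt r\,\tau/k. \tag{9}$$

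Now condition on $U$ and $V$ as well. This fixes $M=U^TRV$ and the objects $P$, $Q$, and $j\le t$ of Lemma 3.2. The error in the core is

$$\Delta=\hat M-M=U^T\mathcal R(\hat F-F)V .$$

Apply Lemma 2.3 once to $U$ and $V$, and once to orthonormal bases for the ranges of $UP$ and $VQ$. With $\nu=160c_0\tau/t$, Markov's inequality shows that

$$\|\Delta\|_2\le\nu\sqrt t,\qquad\|P\Delta Q\|_2\le\nu\sqrt j \tag{10}$$

both hold with probability at least $19/20$.

The total probability of failure is at most $1/10+1/20+1/20=1/5$. Barring failure, (6), (9), (10), and Lemmas 3.1 and 3.2(b) give

$$\|R-U[\hat M]_rV^T\|_F^2\le\tau^2+(a+b)^2+36r\nu\tau+49r\nu^2t\le\left(1+\frac{c_1r}{k^2}\right)\tau^2$$

for an absolute constant $c_1\ge4$. Choose $k=\lceil\sqrt{c_1r/\epsilon}\,\rceil$. Since $\mathcal R$ preserves the Frobenius norm, (1) follows.

The number of products is $O(w\sqrt r)+wk+21k^2$, which is $O(wk)$ when $k\le w$. When $k>w$, we instead form $A$ from $n\le wk$ products and compute the exact solution, in $\mathrm{poly}(k)$ flops.

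It remains to count the arithmetic in Framework 2. Every width and rank that occurs, including those in Corollary 4.2, is bounded by a polynomial in $r/\epsilon$. We keep all low-rank matrices in factored form. A sketch of $R$ of width $k$ has $O(k^2(m+n)w)$ entries, and it is only multiplied by matrices having a dimension of size $\mathrm{poly}(r/\epsilon)$. Products with $\mathcal R^{-1}(X_0)$ and the entries of $U^T\mathcal R(\hat F)V$ require $\mathrm{poly}(r/\epsilon)$ evaluations of the form $(B\otimes C)x$, since $\hat F$ has rank at most $3t$. Each costs $O(nm_2+mn_1)$ flops. The stated bound follows. $\square$

Note that if $A$ has Kronecker rank at most $r$, then a successful run recovers it exactly.

## 6 Structured Problems

### 6.1 Inherited Structure

Van Loan and Pitsianis show that optimal factors inherit bandedness, non-negativity, and definiteness from $A$. For approximate factors, comparable properties can be imposed afterwards with no further access to $A$.

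**Theorem 6.1** *Suppose $r=1$ and $B\otimes C$ satisfies (1).*

*(a) If $A$ vanishes outside the Kronecker product of two sparsity patterns, then (1) still holds when $B$ and $C$ are set to zero outside those patterns.*

*(b) If $A$ is non-negative, then (1) still holds when the entries of $B$ and $C$ are replaced by their absolute values.*

*(c) If $B$ and $C$ are square and $A$ is symmetric positive semidefinite, then $(B^TB)^{1/2}\otimes(C^TC)^{1/2}$ satisfies (1) with $2\epsilon$ in place of $\epsilon$.*

**Proof.** In (a) and (b), no entry of the error grows in magnitude. For (c), let $X=B\otimes C$ have SVD $\sum\sigma_iu_iv_i^T$. Both $X_1=(X^TX)^{1/2}$ and $X_2=(XX^T)^{1/2}$ are Kronecker products with the same Frobenius norm as $X$. From $2u_i^TAv_i\le u_i^TAu_i+v_i^TAv_i$ we obtain

$$\|A-X_1\|_F^2+\|A-X_2\|_F^2\le2\|A-X\|_F^2\le2(1+\epsilon)\tau^2 .$$

The second term on the left is at least $\tau^2$. $\square$

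The square roots in (c) cost an additional $O(n_1^3+n_2^3)$ flops.

### 6.2 Semidefinite Matrices Given by Their Entries

Let $A\ne0$ be symmetric positive semidefinite, with $m_1=n_1$ and $m_2=n_2$. We use rejection sampling, as Bhattacharjee, Epperly, Musco, and Tian (2026) do for the columns of such a matrix. Pick $i$ and $j$ independently with probabilities proportional to the diagonal of $A$, and accept the pair with probability $a_{ij}^2/(a_{ii}a_{jj})\le1$. An accepted pair has distribution $a_{ij}^2/\|A\|_F^2$, and a trial is accepted with probability

$$\|A\|_F^2/tr(A)^2\ge1/n .$$

This distribution on the entries is unaffected by rearrangement. Thus we can sample the rows and columns of $R$ by squared length, even though $R$ is not semidefinite.

**Framework 3.**

> $s=\lceil50/\epsilon\rceil$; $\ t=400s^4$
>
> Draw $s$ entries as above, giving up after $100sn$ trials.
>
> Read the columns and rows of $R$ that contain them, and compute orthonormal bases $U$ and $V$ for their spans.
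>
> Draw $t$ independent pairs $(i,j)$ with probabilities $\pi_{ij}$ proportional to $\|U(i,:)\|_2^2\|V(j,:)\|_2^2$.
>
> Let $\hat M$ minimize the sum of $\big(R(i,j)-U(i,:)\hat MV(j,:)^T\big)^2/\pi_{ij}$ over these pairs.
>
> Define $B$ and $C$ by $vec(B)vec(C)^T=U[\hat M]_1V^T$.

**Theorem 6.2** *Suppose $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $n=n_1n_2$, the factors are square, $r=1$, and $0<\epsilon\le1$. Framework 3 reads $O((n_1^2+n_2^2)/\epsilon+\epsilon^{-4})$ entries, uses $O((n_1^2+n_2^2)/\epsilon^2)+\mathrm{poly}(1/\epsilon)$ flops, and achieves (1) with probability at least $4/5$.*

**Proof.** The case $A=0$ is recognized from the diagonal. The counts follow from $2n\le n_1^2+n_2^2$ and the fact that a tabulated distribution can be sampled in constant time after linear preprocessing (Vose (1991)). The probability of giving up is at most $1/100$. We analyze the procedure without the cutoff and add this probability at the end.

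Let $[R]_1=\sigma uv^T$, and let $\rho_i^T$ be row $i$ of $R$. Following Frieze, Kannan, and Vempala (2004), average the vectors $u_i\rho_i\|R\|_F^2/\|\rho_i\|_2^2$ over the $s$ sampled rows. The average $y$ lies in the range of $V$ and has mean $R^Tu=\sigma v$. Each term has second moment at most $\|R\|_F^2$. Hence, in the notation of Lemma 3.1,

$$\mathbb Ea^2\le\mathbb E\|y-\sigma v\|_2^2\le\frac{\|R\|_F^2-\sigma^2}{s}=\frac{\tau^2}s .$$

The same holds for $b$, so $(a+b)^2\le40\tau^2/s$ with probability at least $9/10$. Assume this. Then $M=U^TRV$ and $E=R-UMV^T$ satisfy $\|E\|_F^2\le2\tau^2$ by (6) and Lemma 3.1.

The last step is leverage score sampling for a Kronecker least squares problem, as in Diao et al. (2019). Let $z_{ij}^T=V(j,:)\otimes U(i,:)$. These are the rows of a matrix with $\kappa\le s^2$ orthonormal columns, and $\pi_{ij}=\|z_{ij}\|_2^2/\kappa$. Summing over the sampled pairs, define

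$$K=\frac1t\sum\frac{z_{ij}z_{ij}^T}{\pi_{ij}},\qquad f=\frac1t\sum\frac{z_{ij}E(i,j)}{\pi_{ij}} .$$

The normal equations read $K\,vec(\hat M-M)=f$. Since $\mathbb EK=I$ and $\mathbb Ef=vec(U^TEV)=0$,

$$\mathbb E\|K-I\|_F^2\le\kappa^2/t,\qquad\mathbb E\|f\|_2^2\le\kappa\|E\|_F^2/t .$$

With probability at least $98/100$ we therefore have $\|K-I\|_2\le1/2$ and $\|f\|_2\le\|E\|_F/(2s)$. In that case $\delta=\|\hat M-M\|_F\le\sqrt2\,\tau/s$. The triangle inequality gives $\|M-[\hat M]_1\|_F\le\tau_1(M)+2\delta$. By (6) and Lemma 3.1,

$$\|A-B\otimes C\|_F^2\le\tau^2+40\tau^2/s+4\tau\delta+4\delta^2\le(1+\epsilon)\tau^2 .$$

The failure probabilities add up to less than $1/5$. $\square$

Neither semidefiniteness nor the restriction $r=1$ can be dropped. A matrix with a single nonzero entry is a Kronecker product, and locating that entry takes $\Omega(n^2)$ reads.

For $r\ge2$ and $\epsilon\le1/2$, consider the positive definite matrices $I+(e_ie_j^T+e_je_i^T)/2$ with $i<j$. Each has $\tau^2\le1/4$, so (1) demands a squared error of at most $3/8$. The mean squared distance from any matrix to $l$ of them is at least $(1-1/l)/2$, so one output is acceptable for at most four. Now fix the random choices of a method that reads $\gamma$ entries. On all but $\gamma$ of these inputs it behaves as it does on $I$, so it succeeds on at most $\gamma+4$ of them. A constant success probability therefore requires $\gamma=\Omega(n^2)$.

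## 7 Lower Bounds

We use the fact that a Gaussian matrix remains Gaussian on the part not yet queried. This is a standard device in matrix-vector lower bounds; see Simchowitz, El Alaoui, and Recht (2018) and Braverman, Hazan, Simchowitz, and Woodworth (2020).

**Theorem 7.1** *There is an absolute constant $c>0$ with the following property. Let $m_1=n_1$, $m_2=n_2$, $r\ge1$, and $0<\epsilon\le1$. Suppose a randomized, possibly adaptive method returns a matrix of Kronecker rank at most $r$ that satisfies (1) with probability at least $2/3$, for every symmetric positive semidefinite $A$.*

*(a) If it accesses $A$ through matrix-vector products, then in the worst case it uses at least $c\min\{n,(n_1+n_2)\sqrt{r/\epsilon}\}$ of them.*

*(b) If $r=1$ and it accesses $A$ through entries, then in the worst case it reads at least $c\min\{n^2,(n_1^2+n_2^2)/\epsilon\}$ of them.*

**Proof.** Interchanging the factors if necessary, assume $n_1\ge n_2$, and put $g=\min\{n_2,\sqrt{r/\epsilon}\}$. It suffices to prove bounds of order $n_1g$ in (a) and $(n_1g)^2$ in (b).

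We shall choose $h\le n_2$ and construct inputs of order $N=n_1h$, made up of $h$-by-$h$ blocks. Each block is then padded with zeros to order $n_2$. The inputs have the form

$$A=\lambda K+\Gamma .$$

Here $K$ is a fixed positive definite matrix, $\lambda$ is large, and $\Gamma$ is a standard Gaussian vector in the Euclidean space of symmetric $N$-by-$N$ matrices. For large $\lambda$, $A$ is semidefinite with probability at least $0.99$. Stop the method if it exceeds its budget on any other input. We may then fix its random choices so that it succeeds with probability at least $0.66$ over $\Gamma$.

Each query reveals the orthogonal projection of $\Gamma$ onto a subspace determined by the earlier answers. By induction on the number of queries, the conditional distribution of $\Gamma$ given all the answers is that of a known matrix plus $\Pi\Gamma'$. Here $\Gamma'$ is a fresh copy of $\Gamma$, and $\Pi$ projects onto the orthogonal complement of the revealed subspaces. After $\gamma$ products, $\Pi Z=PZP$, where $P$ is an orthogonal projector on $\mathbb R^N$ with nullity at most $\gamma$. After $\gamma$ entries have been read, $\Pi$ deletes at most $\gamma$ coordinates.

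*Case 1: $g\le256\sqrt r$.* Take $h=\min\{n_2,\lfloor\sqrt r\rfloor\}\ge g/512$ and $K=I$. The Kronecker rank of $A$ is at most $h^2\le r$, so success means exact recovery. With fewer than $N$ products, or fewer than $N(N+1)/2$ entries, we have $\Pi\ne0$, and exact recovery has probability zero.

*Case 2: $g>256\sqrt r$.* Let $h$ be the largest power of two that does not exceed $g/8$. Then

$$h>g/16>16\sqrt r,\qquad\epsilon h^2\le r/64,\qquad n_1>256 .$$

We first choose symmetric $h$-by-$h$ matrices $C_1,\dots,C_r$ that are orthonormal in the trace inner product. For (a), form all Kronecker products of $\log_2h$ matrices from the list

$$\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

They form an orthogonal basis of $\mathbb R^{h\times h}$ and each is symmetric or skew-symmetric, so $h(h+1)/2\ge r$ of them are symmetric. Take $r$ of these, beginning with $I$, and divide by $\sqrt h$. Then $C_i^2=I/h$. For (b), let $C_1$ be the normalized sum of $I$ and the matrix of ones. Its entries are at most $2/h$.

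In both cases $C_1$ is positive definite. Choose orthonormal symmetric $B_1,\dots,B_r$ with $B_1=I/\sqrt{n_1}$, and put

$$K=\omega B_1\otimes C_1+\sum_{i=2}^rB_i\otimes C_i ,$$

where $\omega\ge1$ is large enough to make $K$ positive definite. Let $\Phi$ be the orthogonal projector onto the span of the matrices $B\otimes C_i$, where $B$ is symmetric and $i=1{:}r$. Its rank is

$$d=rn_1(n_1+1)/2 .$$

We claim that a successful output $X$ must be close to $A$ on this subspace. By Chebyshev's inequality, $\|\Gamma\|_F\le N$ with probability at least $0.99$. On that event $\tau\le N$, $\sigma_{r+1}(R)\le N$, and $\sigma_r(R)\ge\lambda-N$. For $\lambda\ge3N$, Lemma 3.2(a) gives

$$\|\mathcal R(X)-[R]_r\|_F^2\le2\epsilon N^2\le d/16 .$$

Let $E=R-[R]_r$ and $V_0=[\,vec(C_1),\dots,vec(C_r)\,]$. From $RE^T=EE^T$ we get

$$\lambda\mathcal R(K)E^T=(E-\mathcal R(\Gamma))E^T .$$

The right singular vectors of $\mathcal R(K)$ are the columns of $V_0$, with singular values at least one. Hence $\|EV_0\|_F\le2N^2/\lambda$, which is at most $\sqrt d/4$ for large $\lambda$. Since $\|\Phi\mathcal R^{-1}(E)\|_F\le\|EV_0\|_F$, success on this event implies

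$$\|\Phi(A-X)\|_F^2\le d/4. \tag{11}$$

Thus (11) holds with probability at least $0.65$.

On the other hand, given the answers, $\Phi(A-X)$ is Gaussian with covariance $\Phi\Pi\Phi$. We show that this covariance has trace at least $3d/4$ if the number $\gamma$ of queries is small.

In (a), let $Z_1,\dots,Z_d$ be the Kronecker products of the standard orthonormal basis of the symmetric matrices with the $C_i$. Then

$$\sum_lZ_l^2=\frac{n_1+1}2\cdot\frac rh\,I=\frac dN\,I ,$$

and so for $\gamma\le N/8$,

$$tr(\Phi\Pi\Phi)=\sum_l\|PZ_lP\|_F^2\ge d-2\sum_l\|(I-P)Z_l\|_F^2\ge d-\frac{2\gamma d}N\ge\frac{3d}4 .$$

In (b), each unit coordinate matrix $Z$ of the symmetric space satisfies $\|\Phi Z\|_F^2\le8/h^2$, by the bound on the entries of $C_1$. The trace is therefore at least $d-8\gamma/h^2$, which is at least $3d/4$ for $\gamma\le N^2/64$.

The eigenvalues of the covariance lie in $[0,1]$. The squared norm of a centered Gaussian with this covariance thus has mean at least $3d/4$ and variance at most $2d$. Shifting the mean of a centered Gaussian cannot increase the probability of a ball about the origin (Anderson (1955)). By Chebyshev's inequality, (11) has probability at most $8/d<0.01$, a contradiction.

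Hence more than $N/8$ products, or more than $N^2/64$ entries, are needed. Since $N>n_1g/16$, the proof is complete. $\square$

Since $n$ products determine $A$, Theorems 5.1 and 7.1(a) establish the product count announced in §1 for square factors. Likewise, Theorems 6.2 and 7.1(b) show that $\Theta(\min\{n^2,(n_1^2+n_2^2)/\epsilon\})$ entries are necessary and sufficient for a semidefinite $A$ and $r=1$, provided that $\epsilon^{-3}\le n_1^2+n_2^2$. We have not determined whether the term $\epsilon^{-4}$ in Theorem 6.2 can be removed, nor the optimal product count for strongly rectangular factors.
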